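# How much nonlinearity breaks the curse of dimensionality? Optimal polynomial rules over the ellipsoid

Claude

*Autonomous unpublished manuscript*

## Abstract

*How nonlinear must a predictor be to escape the lower bounds known for linear prediction rules?* We study this in the model $Y_i=X_i^\top\theta_\star+\epsilon_i$, for rules that are polynomials of degree $D$ in the labels and arbitrary in the covariates. Ayme and Loureiro (2025) treated $D=1$, where even a sparse target requires order $d$ samples.

Our main result is that, for odd $D\le\log(d/s)$, an $s$-sparse sign vector requires order $sD(d/s)^{1/D}$ samples. The lower bound holds for every design, even without noise. Gaussian covariates attain it, and in the noiseless case the sharp constant is $1/e$ when $1\ll D\ll\log(d/s)$. For fixed $D$ we compute the limiting optimal risk under sparse priors. It is the degrees-of-freedom formula for linear rules, with the regularization raised to the power $D$. Finally, on the $\ell_1$ ball the minimax risk decreases only as $1/D$.

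## 1 Introduction

A linear prediction rule may process the covariates in any way, but it must be linear in the labels. Ayme and Loureiro (2025), hereafter AL, found the best such rule for a target drawn from a prior on an ellipsoid. Its risk depends on the prior only through the second moment. A target with one nonzero coordinate in a random position is therefore as hard as a uniformly random target, and both require order $d$ samples.

The LASSO learns an $s$-sparse target from order $s\log(d/s)$ samples. So the bounds of AL can be improved by giving up linearity, and we ask how much each amount of nonlinearity buys. We measure nonlinearity by the degree $D$ in the labels and leave the dependence on the covariates free. Our **main contributions** are:

- Theorem 3.1 identifies the largest possible gain over an ellipsoid. The noiseless error of AL persists, with $n$ replaced by about $n^D/D!$.
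- Theorem 4.1 is a much stronger lower bound for targets made of $s$ independent parts. Theorem 4.2 deduces the optimal trade-off between degree and sample size for sparse targets.
- Theorem 4.4 gives the exact limiting risk at fixed degree, for anisotropic spectra, with or without noise.
- Theorem 5.1 gives the minimax rate in $D$ over $\ell_p$ balls, where nonlinearity helps far less.

**Related work —** That linear estimators are suboptimal on sparse classes is classical (Donoho et al., 1990). For unrestricted estimators, the rates over $\ell_p$ balls are due to Raskutti et al. (2011).

Two earlier bounds apply to our class. The first counts monomials: a polynomial decoder takes values in a space of dimension at most $\binom{n+D}{D}$, as observed in model reduction by Buchfink et al. (2024). For sparse targets this gives at best $n\gtrsim Dd^{1/D}$, which misses a factor $s^{1-1/D}$. The second is the cumulant bound of Schramm and Wein (2022), which can be applied conditionally on the design. It uses only the additive noise and is vacuous when $\sigma=0$.

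Bandeira et al. (2022) prove low-degree bounds for detection in sparse regression. They restrict the joint degree in covariates and labels, so their class does not contain ridge regression.

Our proofs borrow several ideas. Amplifying a rank bound by taking powers is due to Alon (2009). Targets with one active coordinate per block come from sparse superposition codes (Joseph and Barron, 2012). Expanding an estimator in the underlying independent variables follows Sohn and Wein (2025). Bounding a degree through a derivative inequality is standard in the polynomial method (Nisan and Szegedy, 1994). The upper bounds use unbiased Hermite estimators (Cai and Low, 2011) and the conditioning of random tensors (Vershynin, 2020).

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. The monic Hermite polynomials are $\mathrm{He}_r$, and $g,g'$ are independent standard normals. Constants $c,C>0$ are universal unless they carry subscripts.

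## 2 Setting

We observe $n$ independent copies of $(X,Y)$, where $Y=X^\top\theta_\star+\epsilon$. The noise $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$, and $\sigma=0$ is allowed. A *design* is any law of $X\in\mathbb R^d$ for which $\Sigma=\mathbb E[XX^\top]$ is invertible. A *rule of degree $D$* has the form
$$\hat f(X)=\sum_{m_1+\dots+m_n\le D}l_{m_1,\dots,m_n}(X)\,Y_1^{m_1}\cdots Y_n^{m_n}.$$
The coefficients are arbitrary measurable functions of $X$, the training covariates and an independent seed.

**Example 2.1 (Polynomial rules).** Ridge regression and all other linear rules have degree one. Iterative thresholding with $t$ steps and a polynomial threshold of degree $q$ has degree at most $q^t$. A stack of $L$ linear attention layers has degree at most $3^L$.

For a prior $\nu$, define the optimal averaged risk
$$\bar{\mathcal E}_D(\nu;\sigma^2)=\inf_{\deg\hat f\le D}\ \mathbb E_{\theta_\star\sim\nu}\,\mathbb E\big(\hat f(X)-X^\top\theta_\star\big)^2 .$$
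If $\nu$ is symmetric, replacing a rule by its odd part in the labels does not increase the risk. Only odd degrees then matter, and $\bar{\mathcal E}_1$ is the quantity studied by AL.

Let $H=\mathbb E_\nu[\theta_\star\theta_\star^\top]$ and $\Sigma_H=H^{1/2}\Sigma H^{1/2}$, with eigenvalues $\mu_1\ge\dots\ge\mu_d$. Set
$$\rho^2=\sum_j\mu_j,\qquad R_k=\sum_{j>k}\mu_j,\qquad \mathrm{df}_1(\Sigma_H;\lambda)=\sum_j\frac{\mu_j}{\mu_j+\lambda}.$$

We work with $\beta=\Sigma^{1/2}\theta_\star$, in an orthonormal basis $(e_j)$ where $\mathbb E[\beta\beta^\top]=\mathrm{diag}(\mu_j)$. From now on $Y=Z\beta+\epsilon\in\mathbb R^n$ is the vector of labels, and $z_1,\dots,z_d\in\mathbb R^n$ are the columns of the whitened design matrix $Z$. The design is *Gaussian* if $Z$ has independent $\mathcal N(0,1)$ entries.

**Lemma 2.2.** *We have $\bar{\mathcal E}_D(\nu;\sigma^2)=\inf\mathbb E\|\hat\beta(Y)-\beta\|^2$, where the infimum is over polynomial maps $\hat\beta:\mathbb R^n\to\mathbb R^d$ of degree at most $D$ with coefficients depending on $Z$.*

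## 3 Optimal averaged risk over the ellipsoid

For $H\succ0$, the uniform prior of AL on the ellipsoid $\Theta=\{\theta:\theta^\top H^{-1}\theta=d\}$ has second moment $H$. So does the prior $\nu_{\rm ax}$ given by $\beta=\pm\sqrt{d\mu_J}\,e_J$, with a uniform index $J$ and a uniform sign, which is also supported on $\Theta$. Every linear rule has the same risk under both. At higher degree, $\nu_{\rm ax}$ is nearly the most favourable prior with this second moment.

**Theorem 3.1.**

*(a) For every design and every prior with second moment $H$,*
$$\bar{\mathcal E}_D(\nu;\sigma^2)\ge R_{\binom{n+D}{D}}.$$

*(b) Let the design be Gaussian, $D\ge3$ odd, $n\ge C_D$ and $k=\min\{d,\lfloor\frac12\binom nD\rfloor\}$. Then*
$$\bar{\mathcal E}_D(\nu_{\rm ax};\sigma^2)\le 3R_k+\rho^2e^{-c_Dn}+\frac{2Dn^D\sigma^2}{d}\Big(\frac{\rho^2+\sigma^2}{\mu_k}\Big)^{D-1}.$$

Part (a) is the known monomial count. Part (b) shows that random samples attain it, and extends Theorem 4.15 of AL to higher degree.

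**Example 3.2 (Source and capacity conditions).** Let $\mu_j\propto j^{-2\alpha r}$ with $2\alpha r>1$, and let $d\to\infty$. The optimal linear rates are $n^{-(2\alpha r-1)}$ without noise and $n^{-(2\alpha r-1)/(2\alpha r)}$ with noise. At odd degree $D\ge3$, the best rate over priors on $\Theta$ with second moment $H$ is $n^{-D(2\alpha r-1)}$, at every noise level.

The prior $\nu_{\rm ax}$ is extreme, since it has a single active coordinate whose amplitude can be very large. We now turn to targets with many small active coordinates.

## 4 Upper and lower bounds for sparse targets

### 4.1 Arbitrary degree

**Theorem 4.1.** *Suppose that $\beta$ has independent components in some orthogonal decomposition $\mathbb R^d=E_1\oplus\dots\oplus E_s$, each of norm $\rho/\sqrt s$. Then for every design, every $\sigma\ge0$ and every $k\in\{1,\dots,s\}$,*
$$\bar{\mathcal E}_D(\nu;\sigma^2)\ \ge\ \rho^2\left[1-\frac{k-1}{s}-\frac1s\binom sk\binom{n+kD}{n}\Big(\frac{s\mu_1}{\rho^2}\Big)^k\right].\tag{1}$$

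The case $k=1$ is again the monomial count. For larger $k$, the point is that a rule estimating $k$ components also estimates their tensor product, at degree $kD$. The proof works for each fixed matrix $Z$, so (1) also applies to measurements designed with knowledge of the prior.

Let $d=sB$ for an integer $B$. Let $\nu_s$ be the uniform law on vectors $\beta$ with exactly $s$ nonzero entries, each equal to $\pm\rho/\sqrt s$. This prior lives on the ellipsoid of explained variance $\rho^2$ and has $\Sigma_H=\rho^2I/d$. It is thus an instance of Example 4.13 of AL, where linear rules suffer the full curse of dimensionality.

**Theorem 4.2 (Degree against sample size).** *Let $d/s\ge C$, let $D\le\log(d/s)$ be odd, and put*
$$n_D=\frac{sD}{e}\Big(\frac ds\Big)^{1/D}.$$

*(a) For every design, $\bar{\mathcal E}_D(\nu_s;\sigma^2)\le\rho^2/4$ requires $n\ge c\,(1+\sigma^2/\rho^2)\,n_D$. For the Gaussian design, it holds whenever $n\ge C(1+\sigma^2/\rho^2)\,n_D$.*

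*(b) Let $\sigma=0$, and consider any sequence of problems with $D\to\infty$, $D=o(\log(d/s))$ and $n/n_D\to t$. If $t<1$, then $\liminf\bar{\mathcal E}_D/\rho^2\ge1-t$ for every sequence of designs. If $t>1$, then $\bar{\mathcal E}_D/\rho^2\to0$ for the Gaussian design.*

**Remark 4.3.**

(a) At $D=1$ the threshold has order $d$, as in AL. Cubic rules need order $s^{2/3}d^{1/3}$ samples.

(b) For $\sigma\lesssim\rho$, a degree of order $\log(d/s)$ is necessary and sufficient to learn from $O(s\log(d/s))$ samples.

(c) In the regime of Theorem 4.2(b), no design lowers the Gaussian threshold for vanishing risk, even by a constant factor.

### 4.2 Fixed degree

At fixed degree we can compute the whole risk curve, for anisotropic spectra as well. Put $a=\rho/\sqrt s$ and define the prior $\tilde\nu_s$ by
$$\beta_j=a(N_j^+-N_j^-),\qquad N_j^\pm\ \text{independent Poisson variables of mean }\mu_j/(2a^2).$$
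It has second moment $\mathrm{diag}(\mu_j)$ and $s$ jumps on average. It is not exactly supported on an ellipsoid, but $\|\beta\|$ concentrates at $\rho$ in the regime below.

**Theorem 4.4.** *Fix an odd $D\ge3$, $\rho>0$ and $\sigma\ge0$, and let the design be Gaussian. If $s\to\infty$, $n/s\to\infty$ and $n\mu_1\to0$, then*
$$\bar{\mathcal E}_D(\tilde\nu_s;\sigma^2)=\lambda_D\,\mathrm{df}_1(\Sigma_H;\lambda_D)+o(1),\qquad \lambda_D=\frac{D!}{a^{2(D-1)}}\Big(\frac{\sigma^2+\rho^2}{n}\Big)^D .$$

**Remark 4.5 (Implicit noise).** The condition $n\mu_1\to0$ places us where linear rules learn nothing, since $R_n\to\rho^2$. Setting $D=1$ in the formula gives the upper bound in Theorem 4.1 of AL. There, $\rho^2$ plays the role of an implicit noise created by the dimension. Theorem 4.4 shows that no rule of fixed degree removes any of this noise, however it preprocesses the design.

**Example 4.6 (Isotropic case).** If $\mu_j=\rho^2/d$ and $1\ll s\ll n\ll d$, then
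$$\bar{\mathcal E}_D=\frac{\rho^2}{1+(n/n_\star)^D}+o(1),\qquad n_\star=\Big(1+\frac{\sigma^2}{\rho^2}\Big)\,s\,\Big(\frac{D!\,d}{s}\Big)^{1/D}.$$

## 5 Lower bound for targets of unknown amplitude

So far the amplitude of an active coordinate was known. To remove this knowledge, fix $0<p\le1$ and consider the minimax risk
$$\mathcal M_D=\inf_{\deg\hat f\le D}\ \sup_{\|\beta\|_p\le\rho}\ \mathbb E\big(\hat f(X)-X^\top\theta_\star\big)^2 .$$

**Theorem 5.1.**

*(a) For every design and all $n,d,\sigma$ and $D\ge1$,*
$$\mathcal M_D\ge c_p\,\rho^2\,(1-n/d)\,D^{p-2}.$$

*(b) Let the design be Gaussian, with $\sigma\le\rho$, $d\le n^A$ and $D\le n^{1/2-\eta}$ for some $A,\eta>0$. Then $\mathcal M_D\le C_{A,\eta}\,\rho^2D^{p-2}$.*

**Remark 5.2.** On the $\ell_1$ ball with $d\ge2n$, the rate in this range is therefore $\rho^2/D$. For Gaussian covariates and $\sigma\asymp\rho$, unrestricted estimators attain $\rho^2\sqrt{\log(d)/n}$ (Raskutti et al., 2011). Matching them requires $D\gtrsim\sqrt{n/\log d}$, whereas a logarithmic degree sufficed in Theorem 4.2.

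## 6 Conclusion

Raising the degree from one to $D$ improves the bounds for linear rules by an amount that depends on the target. For the most favourable prior on an ellipsoid, $n$ samples are worth about $n^D/D!$. For $s$-sparse targets without noise, they are worth about $s(n/s)^D/D!$. On the $\ell_1$ ball, the risk falls only by a factor of order $D$.

We have not determined the sharp constant in Theorem 4.2 when $D\asymp\log(d/s)$. Nor have we determined the sample complexity of the Gaussian design at larger degrees, although (1) still applies there.

## A Proofs of Sections 2 and 3

### A.1 Proof of Lemma 2.2

Every $\hat\beta$ defines a rule $\hat f(X)=\hat\beta(Y)^\top\Sigma^{-1/2}X$ with risk $\mathbb E\|\hat\beta-\beta\|^2$.

Conversely, take a rule of finite risk and set $\hat\beta=\mathbb E[\hat f(X)\Sigma^{-1/2}X\mid Z,Y]$. The coordinates of $\Sigma^{-1/2}X$ are orthonormal, so by Bessel's inequality the risk is at least $\mathbb E\|\hat\beta-\beta\|^2$. Given $Z$, the square-integrable polynomials of degree at most $D$ in $Y$ form a finite-dimensional subspace of $L^2$. Each coordinate of $\hat\beta$ is an integral of elements of this subspace, and so belongs to it. ∎

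### A.2 Proof of Theorem 3.1

(a) The map $\hat\beta$ takes values in the span of its $\binom{n+D}{D}$ coefficient vectors, and this span is independent of $\beta$. The mean squared distance from $\beta$ to a fixed subspace of dimension $N$ is at least $R_N$.

(b) Let $N=\binom nD$, $a_j=\sqrt{d\mu_j}$ and $\phi(y)=(\prod_{i\in I}y_i)_{|I|=D}\in\mathbb R^N$. For a standard Gaussian $z$ we have $\mathbb E[\phi(z)\phi(z)^\top]=I_N$.

**Step 1: conditioning of the features.** Fix a subspace $V$ of dimension at most $N/2$ and let $F(z)=\mathrm{dist}(\phi(z),V)$. Then $\mathbb EF^2\ge N/2$. Let $\tilde F$ be $F$ composed with the projection onto the ball of radius $2\sqrt n$. By homogeneity $\tilde F\le F$. Moreover, $\tilde F$ is $C_Dn^{(D-1)/2}$-Lipschitz and $\mathbb E\tilde F^2\ge N/2-o(1)$. Gaussian concentration gives $\mathbb E\tilde F\ge(1-o(1))\sqrt{N/2}$, and then $\mathbb P(F^2<N/4)\le e^{-c_Dn}$.

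Let $G$ be the event that each of $\phi(z_1),\dots,\phi(z_k)$ is at squared distance at least $N/4$ from the span of the others. A union bound gives $\mathbb P(G^c)\le e^{-c_Dn}$, with a smaller $c_D$. On $G$, the dual basis $\psi_1,\dots,\psi_k$ of these vectors within their span satisfies $\sum_j\|\psi_j\|^2\le4k/N\le2$.

**Step 2: the rule.** On $G^c$ output zero, at cost $\rho^2\,\mathbb P(G^c)$. On $G$, let $\hat\beta_j(y)=a_j^{1-D}\langle\psi_j,\phi(y)\rangle$ for $j\le k$, and $\hat\beta_j=0$ for $j>k$.

Suppose first that $\sigma=0$. If $J\le k$, recovery is exact because $D$ is odd. If $J=i>k$, then $z_i$ is independent of the $\psi_j$, and $a_i\le a_j$ for all $j\le k$. The expected error is then at most $a_i^2+a_i^2\sum_j\|\psi_j\|^2\le3a_i^2$. Averaging over $J$ gives $3R_k$.

**Step 3: noise.** By multilinearity $\mathbb E_\epsilon\phi(y+\epsilon)=\phi(y)$, so the noise only adds a variance term. Given $J=i$, this term is at most
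$$2a_k^{2-2D}N\big[(a_i^2+\sigma^2)^D-a_i^{2D}\big]\le2ND\sigma^2\Big(\frac{\mu_i+\sigma^2/d}{\mu_k}\Big)^{D-1}.$$
Average over $i$ and use $\sum_i(\mu_i+\sigma^2/d)^{D-1}\le(\rho^2+\sigma^2)^{D-1}$. ∎

## B Proofs of Section 4.1

In Appendices B and C we write $a=\rho/\sqrt s$, $v=\rho^2+\sigma^2$ and $\gamma=na^2/v$.

### B.1 Proof of Theorem 4.1

Fix $Z$. Write the component of $\beta$ in $E_b$ as $au_b$ with $\|u_b\|=1$, and let $\hat\beta_{(b)}$ be the component of $\hat\beta$. Let $c_b\in[0,1]$ be the squared cosine between $\hat\beta_{(b)}(Y)$ and $u_b$, with $c_b=0$ if the former vanishes. Then
$$\|\hat\beta-\beta\|^2\ge a^2\sum_{b=1}^s(1-c_b).\tag{2}$$

Let $A\subset\{1,\dots,s\}$ have $k$ elements. The map $y\mapsto\bigotimes_{b\in A}\hat\beta_{(b)}(y)$ is a polynomial of degree at most $kD$. Its values therefore lie in a fixed subspace of dimension at most $\binom{n+kD}{n}$. Let $\Pi$ be the orthogonal projection onto that subspace. Cosines multiply under tensor products, so
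$$\prod_{b\in A}c_b\le\Big\|\Pi\bigotimes_{b\in A}u_b\Big\|^2 .$$
By independence, the second moment matrix of $\bigotimes_{b\in A}u_b$ is $\bigotimes_{b\in A}\mathbb E[u_bu_b^\top]$. Its operator norm is at most $(\mu_1/a^2)^k$. Hence
$$\mathbb E\prod_{b\in A}c_b\le\binom{n+kD}{n}\Big(\frac{\mu_1}{a^2}\Big)^k.\tag{3}$$

Finally, on $[0,1]^s$ we have
$$\sum_bc_b\le k-1+\sum_{|A|=k}\prod_{b\in A}c_b.\tag{4}$$
Indeed, both sides are affine in each variable, and at a vertex with $m$ ones the inequality reads $m\le k-1+\binom mk$. Combining (2), (3) and (4) gives (1). ∎

### B.2 Lower bounds of Theorem 4.2

To sample from $\nu_s$, draw a uniform partition of the coordinates into $s$ blocks of size $B$, and then one signed coordinate in each block. Conditionally on the partition, Theorem 4.1 applies with $s\mu_1/\rho^2=1/B$. So (1) holds for $\nu_s$.

We use the entropy bound $\binom{n+K}{n}\le e^{Kh(n/K)}$, where $h(x)=(1+x)\log(1+x)-x\log x$. The function $h$ increases continuously from $h(0)=0$, and $h(x)\le1+\log(1+x)$.

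**Step 1: part (b).** Fix $t'\in(t,1)$ and take $k=\lceil t's\rceil$, so that $(k-1)/s<t'$. The last term in the bracket of (1) is at most
$$\left[\frac e{t'}\cdot\frac{\big(e+en/(kD)\big)^D}{B}\right]^k .$$
Since $B^{1/D}\to\infty$, we have $e+en/(kD)\le(t/t'+o(1))B^{1/D}$. Since $D\to\infty$, the displayed term tends to zero. Now let $t'\downarrow t$.

**Step 2: part (a), the term without noise.** Suppose the risk is at most $\rho^2/4$. Take $k=\lceil s/2\rceil$ and $x=n/(kD)$. Using $\binom sk\le4^k$ in (1), we get $\binom{n+kD}{n}\ge(B/16)^k$, and hence $h(x)\ge D^{-1}\log(B/16)$.

For $B\ge256$ and $D\le\log B$, this gives $h(x)\ge1/2$, so $x\ge c$. It also gives $1+x\ge B^{1/D}/(16e)$. Together these imply $x\ge cB^{1/D}$, that is, $n\ge cn_D$.

**Step 3: part (a), the term with noise.** Let $\sigma>0$ and take a rule of risk at most $\rho^2/3$. Choose a block uniformly. Condition on $Z$, the partition, the chosen block, the sign of its active coordinate and the values of all other blocks. We write the argument for a positive sign; the other case is identical.

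The estimate of this block, divided by $a$, is a polynomial $P$ of degree at most $D$ in $az_J+\epsilon$, where $J$ is uniform in the block. Call an index $i$ of the block *good* if
$$\mathbb E_\epsilon\|P(az_i+\epsilon)-e_i\|^2\le\tfrac12\qquad\text{and}\qquad\|z_i\|^2\le6n.$$
Before conditioning, these two quantities at $i=J$ have means at most $1/3$ and $n$. By Markov's inequality $J$ is good with probability at least $1/6$. So some value of the conditioning has at least $B/6$ good indices. Fix this value and one good index $i$.

Put $\bar P(y)=\mathbb E_\epsilon P(y+\epsilon)$ and $x=24na^2/\sigma^2$. For every good $j$ we have $\bar P_j(az_j)\ge1-2^{-1/2}\ge1/4$ and $\|az_j-az_i\|^2\le\sigma^2x$. Expand $\bar P_j$ around $az_i$ and apply Cauchy–Schwarz, then (E1) from Appendix E:
$$\frac1{16}\le\Big(\sum_{r\le D}\frac{x^r}{r!}\Big)\sum_{r\le D}\frac{\sigma^{2r}}{r!}\|\nabla^r\bar P_j(az_i)\|^2=\Big(\sum_{r\le D}\frac{x^r}{r!}\Big)\,\mathbb E_\epsilon P_j(az_i+\epsilon)^2 .$$
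Sum over good $j$ and use $\mathbb E_\epsilon\|P(az_i+\epsilon)\|^2\le3$. This gives $\sum_{r\le D}x^r/r!\ge B/288$.

The sum is at most $e^x$, so $x\ge\frac12\log B\ge D/2$ for large $B$. It is then at most $(2ex/D)^D$. Hence $x\ge cDB^{1/D}$, that is, $n\ge c(\sigma^2/\rho^2)n_D$. ∎

### B.3 Upper bounds of Theorem 4.2

Both upper bounds follow from the next proposition, because $(D!)^{1/D}\le D$ and $(D!)^{1/D}\sim D/e$.

**Proposition B.1.** *For each $\eta\in(0,1)$ there is a constant $K$ with the following property. If the design is Gaussian, $D$ is odd and*
$$\gamma\ge\max\big\{KD,\ (1+\eta)(K\,D!\,B)^{1/D}\big\},$$
*then $\bar{\mathcal E}_D(\nu_s;\sigma^2)\le\eta\rho^2$.*

*Proof.* Take $\delta>0$ small depending on $\eta$, and then $K$ large depending on $\delta$. Put
$$\gamma'=\frac{\gamma}{1+\delta},\qquad m=\Big\lfloor\frac{D^2}{\delta\gamma'}\Big\rfloor\le\frac D4,\qquad b=D-2m.$$

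**Step 1: a polynomial that is flat at $0$ and $\pm1$.** Let $q(x)=\kappa\int_0^xt^{b-1}(1-t^2)^m\,dt$, with $\kappa$ chosen so that $q(1)=1$. It is odd and has degree $D$. Since $1-t^2\ge1-t$ on $[0,1]$, we have $\kappa\le b\binom{b+m}{m}\le D^{m+1}/m!$.

The coefficients $q_r$ of $q$ vanish for $r<b$, and $\sum_r|q_r|\le2^m\binom Dm$. The coefficients of
$$q'(1+y)=\kappa(-2y)^m(1+y)^{b-1}(1+y/2)^m$$
are dominated in absolute value by those of $\kappa(2y)^me^{Dy}$. Therefore $q^{(r)}(1)=0$ for $1\le r\le m$, and $|q^{(r)}(1)|\le2^m\binom{r-1}{m}D^r\le(4D)^r$ for $r>m$.

**Step 2: the rule.** Let $\gamma_j=a^2\|z_j\|^2/v$ and $x_j=\langle z_j,Y\rangle/(a\|z_j\|^2)$. Given $\beta$ and $z_j$, the vector $Y-\beta_jz_j$ has law $\mathcal N(0,(v-\beta_j^2)I)$. Thus $x_j=\beta_j/a+tg/\sqrt{\gamma_j}$, where $t=1$ if $\beta_j=0$ and $t\in[0,1]$ otherwise.

Set $\hat\beta_j=0$ if $\gamma_j<\gamma'$. This has probability at most $\delta$, because $n\ge\gamma\ge K$. Otherwise set $\hat\beta_j=a\,\mathbb E_{g'}\,q(x_j+\mathrm ig'/\sqrt{\gamma_j})$, which is a real polynomial of degree $D$ in $Y$. By Taylor's formula and (E2),
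$$\frac{\hat\beta_j}{a}=\sum_{r=0}^D\frac{q^{(r)}(\beta_j/a)}{r!\,\gamma_j^{r/2}}\,\mathrm{He}_r(tg).$$

**Step 3: active coordinates.** Every $r>m$ satisfies $r>D^2/(\delta\gamma')$. Using (E2) and $r!\ge(r/e)^r$, the $L^2$ norm of $(\hat\beta_j-\beta_j)/a$ on $\{\gamma_j\ge\gamma'\}$ is at most
$$\sum_{r>m}\Big(\frac{(32D^2/\gamma')^r}{r!}\Big)^{1/2}\le\sum_{r\ge1}(32e\delta)^{r/2}\le C\sqrt\delta .$$
The active coordinates therefore contribute at most $C\delta\rho^2$ in total.

**Step 4: inactive coordinates.** By orthogonality, and because $r!/\gamma'^r$ decreases for $r\le D$,
$$\mathbb E\big[\hat\beta_j^2\mid\beta_j=0\big]\le a^2\,4^m\binom Dm^2\frac{b!}{\gamma'^b}\le a^2\,\frac{D!}{\gamma'^D}\Big(\frac{4e\gamma'}{m}\Big)^{2m}.$$
The second inequality uses $b!\le D!\,(2/D)^{2m}$, and the last factor is read as $1$ when $m=0$.

That factor increases with $m$ in our range. With $u=\gamma'/D$, its logarithm is thus at most $\frac{2D}{\delta u}\log(4e\delta u^2)$, which is at most $D\log(1+\delta)$ for large $K$. So the inactive coordinates contribute at most $\rho^2B\,D!\,(1+\delta)^{2D}\gamma^{-D}$. This is at most $\rho^2/K$ once $(1+\delta)^2\le1+\eta$. ∎

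## C Proof of Theorem 4.4

Here $\gamma\to\infty$ and $\lambda_D=a^2D!/\gamma^D$. The intensities $\pi_j=\mu_j/a^2$ satisfy $\max_j\pi_j\to0$. All estimates below are uniform in $j$.

### C.1 Lower bound

**Step 1: orthogonal expansion.** Fix $Z$ and $j$. Let $P$ be a real polynomial of degree at most $D$, and put $\bar P(y)=\mathbb EP(y+Y)$ and $T_m=\nabla^m\bar P(0)$.

Apply (E1) to $F=P(Y)-\beta_j$, viewed as a polynomial in the variables $N_i^\pm$ and $\epsilon$. The operator attached to $N_i^\pm$ acts on $\bar P$ as $\mathsf D_i^\pm=\sqrt{\pi_i/2}\,(e^{\pm az_i\cdot\nabla}-1)$. Replace each pair by the orthogonal combinations $(\mathsf D_i^+\pm\mathsf D_i^-)/\sqrt2$, and discard all terms that involve a sum. The remaining operators form the vector
$$\mathcal L=\Big(\big(\sqrt{\pi_i}\,\sinh(az_i\cdot\nabla)\big)_{i\le d},\ \sigma\nabla\Big).$$
Since $\beta_j$ is linear in $N_j^\pm$, it affects only the first-order term. We obtain
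$$\mathbb EF^2\ge\mu_j(1-t)^2+Q,\tag{5}$$
where
$$t=\frac1a\sum_{r\text{ odd}}\frac{a^r\langle T_r,z_j^{\otimes r}\rangle}{r!},\qquad Q=\|\mathcal L_{-j}\bar P(0)\|^2+\sum_{m=2}^D\frac{\|\mathcal L^{\otimes m}\bar P(0)\|^2}{m!},$$
and $\mathcal L_{-j}$ omits the $j$-th entry.

Write $\mathcal L=\sum_{r\text{ odd}}U_r\nabla^{\otimes r}/r!$. Then $U_1^\top U_1=\sum_i\mu_iz_iz_i^\top+\sigma^2I$. For $r\ge3$, the nonzero rows of $U_r$ are $\sqrt{\mu_i}\,a^{r-1}z_i^{\otimes r}$.

**Step 2: estimates on the design.** We claim that, in probability,
$$\|U_1^\top U_1-vI\|_{\rm op}\to0,\qquad\max_i\mu_i\|z_i\|^2\to0,\qquad\frac{\|U_r\|_{\rm op}^2}{(na^2)^{r-1}}\to0\quad(3\le r\le D).\tag{6}$$

For the first limit, apply Bernstein's inequality to $\sum_i\mu_i(\langle z_i,x\rangle^2-1)$ and take a union bound over a $1/4$-net of the unit sphere with at most $9^n$ points. This suffices because $\mu_1$ and $\sum_i\mu_i^2$ are both $o(1/n)$.

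Next, for each fixed $r\ge1$,
$$\max_i\mu_i\|z_i\|^{2r}\le\mu_1(2n)^r+\sum_i\mu_i\|z_i\|^{2r}\mathbf 1_{\|z_i\|^2>2n}=o_{\mathbb P}(n^{r-1}),$$
since the last sum has exponentially small mean. The case $r=1$ is the second limit.

For $r\ge3$, the matrix $a^{2-2r}U_rU_r^\top$ has entries $\sqrt{\mu_i\mu_l}\,\langle z_i,z_l\rangle^r$. We have just bounded its diagonal. Its off-diagonal part has mean squared Euclidean norm at most $C_r\rho^4n^r=o(n^{2r-2})$. This proves (6).

From now on we work on an event of probability $1-o(1)$ on which the quantities in (6) are bounded by a deterministic null sequence and $\|z_j\|^2\le(1+o(1))n$.

**Step 3: only the top degree contributes.** The tensor $\mathcal L^{\otimes m}\bar P(0)$ equals $U_1^{\otimes m}T_m$ plus boundedly many terms proportional to $(U_{r_1}\otimes\dots\otimes U_{r_m})T_l$, where $l=r_1+\dots+r_m>m$. Put $\tau_m=(na^2)^{m/2}\|T_m\|$. By (6),
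$$(1-o(1))\,\tau_m\le\sqrt{m!\,\gamma^mQ}+o(1)\sum_{l>m}\tau_l,\qquad1\le m\le D.$$
For $m=1$, the second limit in (6) accounts for the omitted row.

Since $\gamma\to\infty$, downward induction gives $\tau_D\le(1+o(1))\sqrt{D!\,\gamma^DQ}$ and $\tau_m\le o(1)\sqrt{\gamma^DQ}$ for $m<D$, uniformly in $P$. Therefore
$$a|t|\le(1+o(1))\sum_{r=1}^D\frac{\tau_r}{r!}\le(1+o(1))\sqrt{\gamma^DQ/D!},$$
which says $Q\ge(1-o(1))\lambda_Dt^2$. Minimizing (5) over $t$ gives
$$\mathbb EF^2\ge(1-o(1))\frac{\mu_j\lambda_D}{\mu_j+\lambda_D}.$$
Average over $Z$ and sum over $j$.

### C.2 Upper bound

Let $W_j=\langle z_j,Y\rangle/(\sqrt v\,\|z_j\|)$ and $t_j=\mu_j/(\mu_j+\lambda_D)$, and set
$$\hat\beta_j=t_j\,a\,\gamma^{-D/2}\,\mathrm{He}_D(W_j).$$
We have $W_j=\beta_j\|z_j\|/\sqrt v+\sqrt{v_j/v}\,g$, where $v_j=\sigma^2+\sum_{i\ne j}\beta_i^2$ and $g$ is independent of $(\beta,z_j)$.

For each integer $l\ge2$, $\sum_i\mathbb E\beta_i^{2l}\le C_la^{2l-2}\rho^2\to0$. By Rosenthal's inequality, $v_j\to v$ in every $L^l$. We distinguish three cases.

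- Given $\beta_j=0$, we have $\mathbb E\,\mathrm{He}_D(W_j)^2\to D!$. This case contributes $(1+o(1))t_j^2\lambda_D$ to the risk.
- Given $\beta_j=\pm a$, we have $\gamma^{-D/2}\mathrm{He}_D(W_j)\to\pm1$ in $L^2$. This case has probability $(1+o(1))\pi_j$ and contributes $\mu_j\big((1-t_j)^2+o(1)\big)$.
- The remaining values contribute at most $C_Da^2\,\mathbb E\big[(\beta_j/a)^{2D}\mathbf 1_{|\beta_j|\ge2a}\big]=O(a^2\pi_j^2)=o(\mu_j)$.

Since $t_j^2\lambda_D\le\mu_j$, the total is $\mu_j\lambda_D/(\mu_j+\lambda_D)+o(\mu_j)$. Summing over $j$ completes the proof. ∎

## D Proof of Theorem 5.1

By scaling we take $\rho=1$.

### D.1 Lower bound

**Step 1: a derivative inequality.** Fix a real odd Schwartz function $K$ with $\int K(u)e^{\mathrm i\omega u}du=\mathrm i\omega$ for $|\omega|\le1$. Let $U$ have density proportional to $|K|$, and put $\xi=\sin(U/D)$. Then $\xi$ is symmetric, $|\xi|\le1$ and $\mathbb E|\xi|^p\le CD^{-p}$.

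If $h$ is a vector-valued polynomial of degree at most $D$, then $h(\sin\vartheta)$ is a trigonometric polynomial of degree at most $D$. Hence $h'(0)=D\int K(u)\,h(\sin(u/D))\,du$, and
$$\|h'(0)\|^2\le CD^2\,\mathbb E\|h(\xi)\|^2.\tag{7}$$

**Step 2: the prior.** Let $\beta=\sum_{b=1}^k\zeta_b$ with $\zeta_b=x_be_{J_b}$. Here the $x_b$ are copies of $2^{-1/p}\xi$, the $J_b$ are uniform in $\{1,\dots,d\}$, and all are independent. Take $k=\lceil cD^p\rceil$ with $c$ small.

By Markov's inequality, each event $G_b=\{\sum_{b'\ne b}|x_{b'}|^p\le1/2\}$ has probability at least $1/2$. It is contained in $G=\{\sum_b|x_b|^p\le1\}$. On $G$ we have $\|\beta\|_p\le1$, because $p\le1$. Apply Lemma 2.2 to the law of $\beta$ given $G$. It then suffices to bound $\mathbb E[\mathbf 1_G\|\Delta\|^2]$ from below, where $\Delta=\hat\beta(Y)-\beta$ and $\hat\beta$ is a polynomial map.

**Step 3: each term contributes separately.** Condition on $Z$, $\epsilon$ and the moduli $|x_1|,\dots,|x_k|$. The $\zeta_b$ remain independent and symmetric. The conditional mean of $\Delta$ given $\zeta_b=xe_j$ is $P_b(xz_j)-xe_j$, where
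$$P_b(y)=\mathbb E\,\hat\beta\Big(y+Z\sum_{b'\ne b}\zeta_{b'}+\epsilon\Big).$$
This polynomial has degree at most $D$ and does not depend on $|x_b|$. The odd part of the conditional mean is
$$h_{b,j}(x)=\tfrac12\big(P_b(xz_j)-P_b(-xz_j)\big)-xe_j .$$
Odd functions of different $\zeta_b$ are orthogonal. Bessel's inequality, followed by integration over the conditioning, gives
$$\mathbb E\big[\mathbf 1_G\|\Delta\|^2\big]\ge\sum_{b=1}^k\mathbb E\big[\mathbf 1_{G_b}\|h_{b,J_b}(x_b)\|^2\big].$$

Now $h_{b,j}'(0)=(\nabla P_b(0)Z-I)e_j$, and $\nabla P_b(0)Z$ has rank at most $n$. So $\sum_j\|h_{b,j}'(0)\|^2\ge d-n$. The variable $x_b$ is independent of $G_b$ and of the polynomials $h_{b,j}$. By (7), each of the $k$ terms is at least $c_p(1-n/d)D^{-2}$. ∎

### D.2 Upper bound

Let $\ell=\lceil(A+1)/\eta\rceil$. The zero rule covers bounded $n$ and $D<2\ell$. Otherwise let $M$ be the largest odd integer with $2\ell M\le D$.

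Define a polynomial $S$ of degree $M-1$ by
$$S(\sin\vartheta)=\frac{\sin M\vartheta}{M\sin\vartheta}=\frac1M\sum_{|l|\le(M-1)/2}\cos2l\vartheta .$$
On $[-1,1]$ we have $S(x)^2\le\min\{1,(Mx)^{-2}\}$. Since $1-\cos2l\vartheta\le2l^2\sin^2\vartheta$, we also have $1-S(x)^2\le M^2x^2$. The polynomial $q(x)=x\,(1-S(x/2)^2)^\ell$ has degree at most $D$, and on $[-2,2]$ it satisfies
$$|q(x)|\le|x|\min\{1,(M|x|/2)^{2\ell}\},\qquad|q(x)-x|\le\min\{|x|,\,2\sqrt\ell/M\}.$$
Outside this interval, Chebyshev's growth bound gives $|q(x)|\le2|x|^D$.

If $\|z_j\|^2<n/2$, set $\hat\beta_j=0$. These cases cost at most $e^{-cn}$ in total. Otherwise set
$$\hat\beta_j=q\big(\langle z_j,Y\rangle/\|z_j\|^2\big)=q(\beta_j+w_j),$$
where, given $z_j$, the variable $w_j$ is centred Gaussian with variance at most $4/n$.

Put $w_0=n^{(\eta-1)/2}$, so that $Mw_0\le n^{-\eta/2}$. The event $w_0<|w_j|\le1$ contributes at most $Ce^{-n^\eta/8}$ to the risk of coordinate $j$. The event $|w_j|>1$ contributes at most $Ce^{-cn}$, because $D\le\sqrt n$. On $|w_j|\le w_0$ there are two cases.

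- If $|\beta_j|\le w_0$, then $|\hat\beta_j|\le2n^{-\eta\ell}$.
- If $|\beta_j|>w_0$, then $|\hat\beta_j-\beta_j|\le3\sqrt\ell\,\min\{|\beta_j|,1/M\}$.

In all cases
$$\mathbb E(\hat\beta_j-\beta_j)^2\le C_{A,\eta}\big(\min\{\beta_j^2,M^{-2}\}+n^{-A-1}\big).$$
Sum over $j$ and use $\min\{\beta_j^2,M^{-2}\}\le|\beta_j|^pM^{p-2}$. The risk is at most $C_{A,\eta}(M^{p-2}+1/n)\le C_{A,\eta}D^{p-2}$. ∎

## E Prior results on orthogonal polynomials

**Parseval's identity.** Let $F$ be a polynomial in finitely many independent Poisson and centred Gaussian variables. For a Poisson variable of mean $\pi$, let $\mathsf D$ be $\sqrt\pi$ times the forward difference in that variable. For a Gaussian variable of variance $\sigma^2$, let $\mathsf D$ be $\sigma$ times the partial derivative. Then
$$\mathbb EF^2=\sum_{m\ge0}\frac1{m!}\sum_{i_1,\dots,i_m}\big(\mathbb E\,\mathsf D_{i_1}\cdots\mathsf D_{i_m}F\big)^2.\tag{E1}$$
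This is Parseval's identity in the product basis of Charlier and Hermite polynomials. See Last and Penrose (2011) for the Poisson case.

**Hermite polynomials.** For $0\le t\le1$,
$$\mathrm{He}_r(x)=\mathbb E(x+\mathrm ig')^r,\qquad\mathbb E[\mathrm{He}_r(g)\mathrm{He}_l(g)]=r!\,\mathbf 1_{r=l},\qquad\mathbb E\,\mathrm{He}_r(tg)^2\le2^rr!.\tag{E2}$$
The last bound follows from the first identity and Jensen's inequality, since $\mathbb E(g^2+g'^2)^r=2^rr!$.
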